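# Equilibrium problems with pairs of bifunctions: an existence proof by linear algebra

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of Balaj's existence theorem for equilibrium problems with two bifunctions, under its original assumptions of compact closedness, proper quasimonotonicity, generalized pseudomonotonicity and coercivity. Ky Fan's lemma, on which the original proof depends, is replaced by the fact that a real matrix of odd order has a real eigenvalue. No fixed point theorem, triangulation or integration is used. Brouwer's theorem follows as an application.

**Keywords** Equilibrium problem · Generalized pseudomonotonicity · Proper quasimonotonicity · Polynomial system of odd degree

## 1 Introduction and preliminaries

Given a nonempty convex set $X$ in a Hausdorff topological vector space and a bifunction $f:X\times X\to\mathbb R$, the equilibrium problem (see [4]) asks one to

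$$\text{find } x_0\in X \text{ such that } f(x_0,y)\ge 0 \text{ for all } y\in X. \tag{EP}$$

Balaj [2, Theorem 1] solved (EP) under closedness and coercivity conditions on $f$, with the help of a second bifunction $g:X\times X\to\mathbb R$. His result involves the following two notions.

**Definition 1** The bifunction $g$ is *properly quasimonotone* if $\min_{z\in A}g(z,x)\le 0$ whenever $A\subseteq X$ is finite and nonempty and $x\in\operatorname{conv}A$.

**Definition 2** ([2, condition (1)]) The bifunction $-g$ is *generalized pseudomonotone with respect to* $-f$ if to each $y\in X$ there corresponds a point $z\in X$ such that

$$x\in X,\quad g(z,x)\le 0\ \Longrightarrow\ f(x,y)\ge 0. \tag{1}$$

Balaj's theorem contains Brouwer's fixed point theorem (see Sect. 3), and the short arguments for it that we know all quote a result of that strength. The proof in [2] quotes Ky Fan's lemma [10], which is derived from the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [11] and so from Sperner's lemma. One can also use the generalized KKM mappings of Chang and Zhang [6], or apply a fixed point theorem to a map built from distance functions, as in [7, Proposition 3.1].

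The goal of this paper is a short proof that quotes no such result. If (EP) had no solution, we could construct real polynomials $p_1,\dots,p_n$ for which the system $t_i^m=p_i(t)$, $1\le i\le n$, has no real solution when $m$ is large and odd. But a dimension count shows that it has one. Besides compactness and linear algebra, we need only the Weierstrass theorem: a continuous real function on a cube in $\mathbb R^n$ is a uniform limit of polynomials. Remark 1 removes even this.

The closest work in method is the algebraic proof of the Borsuk–Ulam theorem, which combines polynomial approximation with the solvability of real systems of odd degree (see [1, 12] and the account in [17]). Our Lemma 1 is not new. After homogenization it is a special case of the theorem of Behrend [3] and Lang [14] that $n$ real forms of odd degree in $n+1$ variables have a nontrivial common real zero; see also [5] for real points of finite algebras. We prove it by the standard eigenvalue method for polynomial systems [8, Chap. 2] and Derksen's kernel-and-image argument [9]. Our contribution, which we have not seen elsewhere, is the direct reduction of the equilibrium theorem to this special case, where the algebra takes only a few lines.

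Section 2 contains the proof and a comparison with earlier arguments. In Sect. 3 we deduce Brouwer's theorem.

Throughout, $\operatorname{conv}$ denotes the convex hull, $\operatorname{dist}$ the Euclidean distance, $s^+=\max\{s,0\}$ and $\mathbb N=\{0,1,2,\dots\}$. The degree of a polynomial is its total degree, and $t^\beta=t_1^{\beta_1}\cdots t_n^{\beta_n}$ for $\beta\in\mathbb N^n$.

## 2 Scalar equilibrium problems

**Definition 3** A set $Y\subseteq X$ is *compactly closed* if its intersection with any compact set $K\subseteq X$ is closed in $K$.

We begin with the algebraic fact needed for the theorem.

**Lemma 1** *Let $m$ be an odd positive integer and let $p_1,\dots,p_n\in P=\mathbb R[t_1,\dots,t_n]$ have degrees less than $m$. Then there exists $a\in\mathbb R^n$ such that $a_i^m=p_i(a)$ for all $i$.*

*Proof* Put $q_i=t_i^m-p_i$. For $\alpha\in\mathbb N^n$ and $\beta\in\{0,\dots,m-1\}^n$ we have

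$$q^\alpha t^\beta=t^{m\alpha+\beta}+\text{terms of lower degree}.$$

Every monomial occurs exactly once as $t^{m\alpha+\beta}$, so, by induction on the degree, the products $q^\alpha t^\beta$ form a basis of $P$. Multiplying such a product by $q_i$ raises $\alpha_i$ by one, so those with $\alpha\ne0$ span the ideal $I=(q_1,\dots,q_n)$. Hence $P/I$ has the odd dimension $m^n$.

Among the ideals of $P/I$ of odd dimension, choose one, $V$, of least dimension. Multiplication by $t_i$ on $V$ has a real eigenvalue $a_i$. The kernel and the image of multiplication by $t_i-a_i$ on $V$ are ideals whose dimensions add up to $\dim V$. The image is smaller than $V$, so its dimension is even. The kernel then has odd dimension, so it equals $V$. Thus each $t_i$ acts on $V$ as the scalar $a_i$, and each $q_i$ as the scalar $q_i(a)$. Since $q_i\in I$ and $V\neq\{0\}$, we get $q_i(a)=0$. ∎

**Theorem 2** (Balaj [2, Theorem 1]) *Let $X$ be a convex set in a Hausdorff topological vector space and let $f,g:X\times X\to\mathbb R$. Assume that:*

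*(i) $\{x\in X: f(x,y)\ge0\}$ is compactly closed for every $y\in X$;*

*(ii) $g$ is properly quasimonotone;*

*(iii) $-g$ is generalized pseudomonotone with respect to $-f$;*

*(iv) for some nonempty compact set $K\subseteq X$ and some $y_0\in X$, we have $f(\cdot,y_0)<0$ on $X\setminus K$.*

*Then (EP) has a solution $x_0\in K$.*

*Proof* Suppose not. Then the sets $\{x\in K:f(x,y)<0\}$, $y\in X$, cover $K$, and by (i) they are open in $K$. Taking a finite subcover and adjoining $y_0$, we obtain $y_1,\dots,y_n\in X$ with

$$\min_i f(x,y_i)<0\quad\text{for all }x\in X. \tag{2}$$

Let $z_i$ correspond to $y_i$ as in (1). Put $Q=[-2,2]^n$ and $D=\{t\in Q:\max_i t_i\ge1\}$, and define

$$\pi:D\to X,\quad \pi(t)=\frac{\sum_i t_i^+z_i}{\sum_i t_i^+},\qquad C_i=\{t\in D: f(\pi(t),y_i)\ge0\}.$$

As $\pi$ is continuous and $\pi(D)$ is compact, the sets $C_i$ are closed by (i). They have no common point by (2). Since $\pi(t)\in\operatorname{conv}\{z_i:t_i>0\}$, assumption (ii) and (1) show that

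$$\text{every } t\in D \text{ belongs to } C_i \text{ for some } i \text{ with } t_i>0. \tag{3}$$

In particular, $C_i$ contains the $i$th unit vector and so is nonempty.

The continuous function $\max_i\operatorname{dist}(t,C_i)$ therefore has a minimum $\delta>0$ on $Q$. By the Weierstrass theorem, choose polynomials $p_i$ that differ from $\frac3\delta\operatorname{dist}(t,C_i)-1$ by less than $1$ on $Q$. Then

$$p_i<0\ \text{ on } C_i,\qquad \max_i p_i>1\ \text{ on } Q. \tag{4}$$

Let $d$ bound the degree of each $p_i$, and let $L$ bound the sum of the absolute values of its coefficients. Take an odd $m>d$ with $2^{m-d}>L$. By Lemma 1 there is $a\in\mathbb R^n$ with $a_i^m=p_i(a)$ for all $i$.

If $r=\max_i|a_i|\ge2$, then $r^m=\max_i|p_i(a)|\le Lr^d$, against the choice of $m$. Hence $a\in Q$. By (4), $a_j^m>1$ for some $j$. As $m$ is odd, $a_j>1$, and so $a\in D$. Now (3) gives an index $i$ with $a_i>0$ and $a\in C_i$, whence

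$$0<a_i^m=p_i(a)<0,$$

a contradiction. ∎

*Remark 1* Polynomials satisfying (4) can also be written down without the Weierstrass theorem. Since the closed sets $C_i$ have no common point, $Q$ is covered by finitely many open Euclidean balls $B_j=B(c_j,r_j)$, $1\le j\le s$, each disjoint from some $C_i$. Put

$$u_j(t)=1+\eta\,\big(r_j^2-\|t-c_j\|^2\big),$$

with $\eta>0$ so small that all the $u_j$ are nonnegative on $Q$. Then $0\le u_j\le1$ on $Q\setminus B_j$ and, by compactness, $\max_j u_j\ge1+\varepsilon$ on $Q$ for some $\varepsilon>0$. If $k\in\mathbb N$ and $(1+\varepsilon)^k>s+2$, then (4) holds for

$$p_i=-(s+1)+\sum_{j:\,B_j\cap C_i=\emptyset}u_j^k .$$

*Remark 2* Let us compare this proof with the earlier routes. A reader who grants the KKM lemma can stop at (3) and apply that lemma on the standard simplex, which lies in $D$. As in [2], the main work is then done by the quoted result. The simplification claimed here concerns the complete argument, with that work included.

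- The route of [2] needs arbitrarily fine triangulations, their incidence properties, Sperner's induction on the dimension and a passage to the limit. Kuhn's cubical version [13] makes the triangulation explicit but keeps the same steps.
- Petri and Voorneveld [16] obtain the KKM lemma without triangulations. They use three lemmas describing a pivoting rule, a path-following argument, estimates on a grid and a passage to the limit.
- Analytic routes, such as that of Lax [15], need an integral identity for Jacobians, smooth approximation and the construction of a retraction. Theorem 2 must then still be deduced from Brouwer's theorem.
- The algebraic route of [1, 12, 17] treats general odd systems. One must then pass from the Borsuk–Ulam theorem to Brouwer's theorem, and from there to Theorem 2.

Here the parity argument reduces to the fact that $m^n$ is odd. The terms $t_i^m$ make the dimension count immediate, confine the solution to $Q$, and give $a_i$ the sign of $p_i(a)$. A single polynomial system yields the contradiction, so no sequence of approximate solutions is needed.

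## 3 An application

The following standard deduction confirms that Theorem 2 has the strength of Brouwer's theorem. By Sect. 2, it involves no circularity.

**Corollary 3** (Brouwer) *If $X\subseteq\mathbb R^N$ is nonempty, compact and convex, then every continuous map $T:X\to X$ has a fixed point.*

*Proof* Define

$$f(x,y)=\langle x-T(x),\,y-x\rangle,\qquad g(z,x)=-f(x,z).$$

Assumption (i) of Theorem 2 holds by continuity, (iii) holds with $z=y$, and (iv) holds with $K=X$. If $x=\sum_i\lambda_iz_i$ is a convex combination of points of $X$, then $\sum_i\lambda_i g(z_i,x)=0$, which gives (ii). Let $x_0$ solve (EP). Taking $y=T(x_0)$, we obtain $-\|x_0-T(x_0)\|^2\ge0$, that is, $T(x_0)=x_0$. ∎

## References

1. Arason, J.K., Pfister, A.: Quadratische Formen über affinen Algebren und ein algebraischer Beweis des Satzes von Borsuk-Ulam. J. Reine Angew. Math. **331**, 181–184 (1982)
2. Balaj, M.: Scalar and vector equilibrium problems with pairs of bifunctions. J. Global Optim. **84**, 739–753 (2022)
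3. Behrend, F.: Über Systeme reeller algebraischer Gleichungen. Compositio Math. **7**, 1–19 (1940)
4. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Student **63**, 123–145 (1994)
5. Böttger, S., Storch, U.: On Euler's proof of the fundamental theorem of algebra. J. Indian Inst. Sci. **91**(1) (2011)
6. Chang, S.S., Zhang, Y.: Generalized KKM theorem and variational inequalities. J. Math. Anal. Appl. **159**, 208–223 (1991)
7. Cotrina, J., Svensson, A.: Finite intersection property for bifunctions and existence for quasi-equilibrium problems. arXiv:2002.04769 (2020)
8. Cox, D.A., Little, J., O'Shea, D.: Using Algebraic Geometry, 2nd edn. Springer, New York (2005)
9. Derksen, H.: The fundamental theorem of algebra and linear algebra. Amer. Math. Monthly **110**, 620–623 (2003)
10. Fan, K.: A generalization of Tychonoff's fixed point theorem. Math. Ann. **142**, 305–310 (1961)
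11. Knaster, B., Kuratowski, C., Mazurkiewicz, S.: Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. Fund. Math. **14**, 132–137 (1929)
12. Knebusch, M.: An algebraic proof of the Borsuk-Ulam theorem for polynomial mappings. Proc. Amer. Math. Soc. **84**, 29–32 (1982)
13. Kuhn, H.W.: Some combinatorial lemmas in topology. IBM J. Res. Develop. **4**, 518–524 (1960)
14. Lang, S.: The theory of real places. Ann. of Math. **57**, 378–391 (1953)
15. Lax, P.D.: Change of variables in multiple integrals. Amer. Math. Monthly **106**, 497–501 (1999)
16. Petri, H., Voorneveld, M.: No bullying! A playful proof of Brouwer's fixed-point theorem. J. Math. Econom. **78**, 1–5 (2018)
17. Sjogren, J.A.: Homogeneous systems and Euclidean topology. arXiv:1708.00985 (2017)
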